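# On Limits of Non-Coercive Variational Problems. Finitely Many Constraints Are Not Enough

Claude

*Autonomous unpublished manuscript*

Without equi-coercivity, the value functions of one-dimensional convex variational problems, taken on all subintervals, may converge to a limit that can be described only with additional variables and constraints. We show that no finite number of them is always enough. For an explicit sequence of scalar linear-quadratic problems, the limit is not given by the closed value function of any integral problem on measures with finitely many constraints. Nor is it given by the value function of any convex dynamic problem with a finite-dimensional state. In particular, a limit theorem of Freddi and Ioffe fails and cannot be restored by raising the dimension. Countably many additional constraints always suffice, along a subsequence and on a dense family of intervals. We also bound from below the error of coercive approximations with $d$ constraints to an example with $m>d$ steps. The exponent in this bound is exact when $d$ divides $m$.

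## 1 Introduction.

Let $f_n:[0,1]\times\mathbb R^N\to(-\infty,\infty]$ be normal convex integrands. For an interval $\Delta\subset[0,1]$ let $V_n(\Delta,x)$ be the value of the problem

$$\text{minimize}\quad\int_\Delta f_n(t,u(t))\,dt\quad\text{s.t.}\quad\int_\Delta u(t)\,dt=x.\tag{1}$$

We ask how large a problem must be if its value functions are to be the limits of the $V_n(\Delta,\cdot)$.

For equi-coercive sequences, Bouchitté [2] and Buttazzo and Freddi [4] found a limit problem of the same dimension, posed on $\mathbb R^N$-valued measures. Freddi and Ioffe ([6], Theorem 1(a); see also the survey [8]) stated that such a problem exists without coercivity as well, with convergence along a subsequence and on a dense family of intervals. An elementary example points to a difficulty.

**Example 1** Let $f_n(t,u)=(u/n-t)^2$. Then

$$V_n(\Delta,x)=\frac1{|\Delta|}\Big(\frac xn-\int_\Delta t\,dt\Big)^2\ \to\ \frac1{|\Delta|}\Big(\int_\Delta t\,dt\Big)^2 .$$

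The limit does not depend on $x$ and is not additive in $\Delta$, so it violates Bellman's principle. It is, however, the value of a problem with one more variable:

$$\text{minimize}\quad\int_\Delta(w-t)^2dt\quad\text{s.t.}\quad\int_\Delta u\,dt=x,\quad\int_\Delta w\,dt=0 .$$

This suggests that the statement of [6] might hold once a few auxiliary variables are admitted. Our main result is that it does not, even for $N=1$ and even if the number of variables may depend on the sequence. Admitting convex dependence on the state, linear dynamics or convex state constraints does not help either. The integrands that show this are

$$f_n(t,u)=\big(e^{-n\theta(t)}u-1\big)^2\tag{2}$$

with a suitable smooth $\theta>0$.

It is well known that degenerate sequences in several space dimensions may have non-local limits [1, 5]. Braides and Dal Maso [3] showed that limits of convex non-local functionals may leave the class of double integrals. The closest lower bound on dimension that we know is due to Hart [7]: some market games with $n$ players need $n-1$ commodities. A market game is a discrete analogue of (1), with coalitions in place of intervals and commodities in place of constraints. The feature of the present example is that every problem of the sequence has one constraint, while the limit needs infinitely many.

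The determinant estimate in the proof of Theorem 2 is a form of the volume argument used for the eluder dimension of linear functions [11].

## 2 Statements of the main results.

Intervals $\Delta$ are relatively open in $[0,1]$, and $|E|$ is the Lebesgue measure of $E$. Stars denote Young–Fenchel conjugation in the vector variable. The hypotheses of [6] are:

($\mathbf A_1$) *for some summable $u_0$ and $\rho$, we have $f_n(t,u_0(t))\le\rho(t)$ a.e. for all $n$;*

($\mathbf A_2$) *$f_n(t,u)\ge q_n\cdot u-\rho_n(t)$, with $(q_n)$ bounded in $\mathbb R^N$ and $(\rho_n)$ bounded in $L_1$.*

A family of intervals is *dense* if the pairs of its end points are dense in $\{(a,b):0\le a<b\le1\}$. It is *$\mu$-dense* if every interval can be approximated from inside by members of the family, both in length and in $\mu$-measure. A $\mu$-dense family is dense.

Let $V(\Delta,\cdot)$ be a family of functions on $\mathbb R^N$ and let $d\ge N$. We consider two ways of obtaining $V$ from a problem in $\mathbb R^d=\mathbb R^N\times\mathbb R^{d-N}$.

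For the first, take a finite positive measure $\mu$ on $[0,1]$ and a normal convex integrand $\varphi$ on $[0,1]\times\mathbb R^d$. Let $h(t,\cdot)$ be the support function of $P(t)\subset\mathbb R^d$, where $P$ is lower semi-continuous with nonempty closed convex values. For an $\mathbb R^d$-valued measure $\nu$ with $\mu$-singular part $\nu_s$ put

$$J_E(\nu)=\int_E\varphi\Big(t,\frac{d\nu}{d\mu}\Big)d\mu+\int_Eh\Big(t,\frac{d\nu_s}{d|\nu_s|}\Big)d|\nu_s|,\qquad U(\Delta,y)=\inf_{\nu(\Delta)=y}J_\Delta(\nu).$$

Here $J_E(\nu)=\infty$ unless the positive parts of both integrands are summable. These data form an *integral representation of $V$ of dimension $d$* if

$$V(\Delta,x)=U^{**}(\Delta,(x,0))$$

for all $x$ and all $\Delta$ in a dense family. Theorem 1(a) of [6] would provide such a representation with $d=N$.

For the second, take a dense set $T\subset(0,1)$ and convex functions $U(a,b;\cdot,\cdot):\mathbb R^d\times\mathbb R^d\to(-\infty,\infty]$, defined for $a<b$ in $T$. They form a *dynamic representation of $V$ of dimension $d$* if, for $a<b<c$ in $T$,

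$$U(a,c;y,y'')=\inf_{y'}\big[U(a,b;y,y')+U(b,c;y',y'')\big],\tag{3}$$

$$V((a,b),x'-x)=U(a,b;(x,0),(x',0)).$$

Equation (3) holds for the fixed end point values of any functional $\int L(t,y,\dot y)\,dt$, provided these are never $-\infty$. The values are convex if the extended-real-valued function $L(t,\cdot,\cdot)$ is. Neither definition requires the existence of solutions or of multipliers.

A *valley* is a continuous function $\theta:[0,1]\to(0,\infty)$ with the following properties:

- it is non-increasing on $[0,1/2]$, strictly increasing on $[1/2,1]$, and $\theta(0)=\theta(1)$;
- its maximal non-degenerate intervals of constancy, called *steps*, lie in $(0,1/2)$ and can be numbered $Y_1,Y_2,\dots$ from left to right.

There are $C^\infty$ valleys with any finite number of steps, and with infinitely many. Given a valley, put

$$v(\Delta)=\big|\{t\in\Delta:\ \theta(t)=\sup\nolimits_\Delta\theta\}\big|,$$

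and write $v(a,b)$ when $\Delta=(a,b)$. Besides (2) we use the quadratic forms on $\mathbb R^2$

$$f_n(t,u)=\big(u_1-e^{-n\theta(t)}u_2\big)^2+\big(e^{-n\theta(t)}u_2\big)^2.\tag{4}$$

Both sequences satisfy ($\mathbf A_1$) and ($\mathbf A_2$), since $f_n\ge0$ and $f_n(t,0)\le1$.

**Theorem 1** *Let $\theta$ be a valley with $m$ steps, $1\le m\le\infty$.*

*(a) For every $\Delta$, the functions $V_n(\Delta,\cdot)$ converge locally uniformly to*

$$V(\Delta,x)=v(\Delta)\ \text{ for (2)},\qquad V(\Delta,x)=\frac{x_1^2}{2|\Delta|-v(\Delta)}\ \text{ for (4)}.$$

*(b) If either limit has an integral or a dynamic representation of dimension $d$, then $m\le2d+1$. In particular, for $m=\infty$ neither limit has a representation of either kind in any finite dimension.*

*(c) For finite $m$, the limit for (2) has representations of both kinds of dimension $m+1$.*

The whole sequence converges, so passing to a subsequence changes nothing. The sequence (4) shows that the effect is not a matter of additive constants.

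No convex lower bound short of coercivity rules the effect out.

**Corollary 1** *Let $\psi$ be a proper closed convex function on $\mathbb R^N$. Consider the sequences that satisfy ($\mathbf A_1$) and $f_n(t,u)\ge\psi(u)-\rho_n(t)$ with $(\rho_n)$ bounded in $L_1$.*

*(a) If $\operatorname{dom}\psi^*$ has an interior point, each such sequence has a subsequence whose value functions $\Gamma$-converge, on the intervals with rational end points, to a limit with a dynamic representation of dimension $N$.*

*(b) Otherwise there is such a sequence whose value functions $\Gamma$-converge on all intervals to a limit with no integral or dynamic representation of finite dimension.*

Part (a) is the classical case and is included for contrast. Its hypothesis implies the mild coercivity condition of [6].

Next we measure how well coercive problems can approximate the limit. Let $\theta$ have at least $m$ steps, $m<\infty$, and let $\theta_i$ be its value on $Y_i$. A *frame of order $m$* is a system of points

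$$0<a_0<a_1<\dots<a_{m+1}<1/2<b_m<\dots<b_0<1$$

such that

- $a_0$ precedes $Y_1$, and $a_i\in\operatorname{int}Y_i$ for $1\le i\le m$;
- $a_{m+1}$ follows $Y_m$ and precedes any further step;
- $\theta(b_i)<\theta_i<\theta(b_{i-1})$ for $1\le i\le m$.

Put $v_0=0$ and $v_i=\max Y_i-a_i>0$ for $1\le i\le m$, and let $\delta=\min_{i\ge1}v_i$.

For $\kappa\ge1$ consider the normal convex integrands $g$ on $[0,1]\times\mathbb R^d$ with

$$\kappa^{-1}|w|-1\le g(t,w)\le|w|+1.\tag{5}$$

Let $V_g$ be the value function of (1) for $g$. The *error* of $g$ is the maximum of $|V_g(\Delta,0)-v(\Delta)|$ over the intervals with both end points in the frame. Let $e(d,\kappa)$ be the infimum of these errors.

**Theorem 2** *Fix a frame of order $m$. There is $C\ge1$, depending only on $\theta$ and the frame, such that the following holds for $\kappa\ge C$. If $d\ge m$, some $g$ satisfying (5) has error zero. If $1\le d<m$, then*

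$$\Big(\frac{\delta}{16d}\Big)^{\frac m{m-d}}(2\kappa)^{-\frac d{m-d}}\ \le\ e(d,\kappa)\ \le\ \Big(\frac C\kappa\Big)^{\frac1{\lceil m/d\rceil-1}}.$$

*In particular, if $d<m$ divides $m$, then $e(d,\kappa)$ has exact order $\kappa^{-d/(m-d)}$ as $\kappa\to\infty$.*

Finally, countably many constraints are always enough.

**Theorem 3** *Let the normal convex integrands $f_n$ satisfy ($\mathbf A_1$) and ($\mathbf A_2$). Then there are a subsequence, a probability measure $\mu$, vectors $p_k\in\mathbb R^N$ and Borel functions $g_k:[0,1]\to(-\infty,\infty]$, $k=1,2,\dots$, with the following property. For every $\Delta$ in a $\mu$-dense family containing $[0,1]$, the functions $V_n(\Delta,\cdot)$ $\Gamma$-converge along the subsequence to the value function of*

$$\text{minimize}\ \int_\Delta\sup_k\big(p_k\cdot u+w_k-g_k\big)d\mu\quad\text{s.t.}\ \int_\Delta u\,d\mu=x,\ \ \int_\Delta w_k\,d\mu=0\ \ (k\ge1).\tag{6}$$

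*Here $u$ and the $w_k$ are $\mu$-summable. The minimum is attained whenever it is finite.*

Theorem 3 concerns value functions only. It makes no assertion about convergence of the functionals.

## 3 Preliminaries

1. **$\Gamma$-convergence and conjugates** ([10], Theorems 7.6, 7.17, 11.34, 14.60). Every sequence of functions on $\mathbb R^N$ has a $\Gamma$-convergent subsequence. Upper and lower $\Gamma$-limits are lower semi-continuous, and they do not change if the functions are replaced by their closures. A $\Gamma$-limit of convex functions is convex. If proper convex functions $\Gamma$-converge to a proper function, their conjugates $\Gamma$-converge to its conjugate. Under ($\mathbf A_1$),

$$V_n^*(\Delta,p)=\int_\Delta f_n^*(t,p)\,dt.$$

2. **Separation** ([9], Theorems 7.2, 31.1). Let $F,H$ be convex functions with values in $[-\infty,\infty]$ on a finite-dimensional affine space $M$. Suppose that both are finite on a nonempty open subset of $M$. Then neither takes the value $-\infty$. If also $F+H\ge0$, there is an affine function $\ell$ with $-H\le\ell\le F$ on $M$.

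3. **A dimension count.** We use the convention $\infty-\infty=\infty$. Both lower bounds of Theorem 1 rest on the following lemma, proved in Section 6.

**Lemma 1** *For $1\le i\le m$, let $v_i>0$ and let $F_i,H_i:\mathbb R^d\to[-\infty,\infty]$ be convex with $F_i+H_i\ge0$. Suppose that points $(y_j^n,\beta_j^n)\in\mathbb R^d\times\mathbb R$, $0\le j\le m$, $n\ge1$, satisfy*

$$F_i(y_j^n)\le\beta_j^n+\frac1n,\qquad H_i(y_j^n)\le-\beta_j^n+\frac1n\qquad(j<i),\tag{7}$$

$$F_i(y_i^n)\le\beta_i^n-v_i+\frac1n.\tag{8}$$

*Then $m\le2d+1$.*

## 4 Constructions of the limits and of the approximations.

1. **The function $v$.** The supremum of a valley over an interval is its value at an end point. Hence $v(a,b)=0$ unless $a$ lies in a step $Y_i$ and $\theta(b)\le\theta_i$. In that case $v(a,b)=|Y_i\cap(a,b)|$. On a frame this gives

$$v(a_i,a_l)=v_i\ \ (i<l),\qquad v(b_l,b_j)=0\ \ (j<l),\qquad v(a_i,b_j)=\begin{cases}v_i,&j\ge i,\\0,&j<i.\end{cases}\tag{9}$$

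If there are at least $m$ steps, the frames of order $m$ form a nonempty open set. We also have

$$0\le v(\Delta)\le|\Delta|,\qquad\limsup_{\Delta'\uparrow\Delta}v(\Delta')\le v(\Delta).\tag{10}$$

Indeed, the set measured by $v(\Delta')$ lies in $\{t\in\Delta:\theta(t)\ge\sup_{\Delta'}\theta\}$, and these sets decrease to the one measured by $v(\Delta)$.

2. **The limits for (2) and (4).** Fix $\Delta$ and put $\sigma_n=\int_\Delta e^{n\theta}dt$, $\tau_n=\int_\Delta e^{2n\theta}dt$.

**Proposition 1** *We have $\tau_n\to\infty$, $\sigma_n/\tau_n\to0$ and $\sigma_n^2/\tau_n\to v(\Delta)$.*

PROOF. The first two claims follow from $\theta>0$ and $\sigma_n^2\le\tau_n$. Let $\Theta=\sup_\Delta\theta$ and $\phi_n=e^{n(\theta-\Theta)}$ on $\Delta$, so that $\sigma_n^2/\tau_n=\|\phi_n\|_1^2/\|\phi_n\|_2^2$. Both $\|\phi_n\|_1$ and $\|\phi_n\|_2^2$ tend to $v(\Delta)$ by dominated convergence. This settles the case $v(\Delta)>0$.

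If $v(\Delta)=0$, put $Z_\eta=\{t\in\Delta:\theta(t)>\Theta-\eta\}$. Then

$$\|\phi_n\|_1\le|Z_\eta|^{1/2}\|\phi_n\|_2+e^{-n\eta},\qquad\|\phi_n\|_2\ge|Z_{\eta/2}|^{1/2}e^{-n\eta/2}>0 .$$

So $\limsup\sigma_n^2/\tau_n\le|Z_\eta|$, which tends to zero with $\eta$. ∎

For (2), substitute $w=e^{-n\theta}u-1$. The problem becomes that of minimizing $\|w\|_2^2$ subject to $\int_\Delta e^{n\theta}w\,dt=x-\sigma_n$. Thus

$$V_n(\Delta,x)=(x-\sigma_n)^2/\tau_n.\tag{11}$$

For (4), substitute $w_2=e^{-n\theta}u_2$, $w_1=u_1-w_2$. We minimize $\|w\|_2^2$ with prescribed scalar products against $(1,1)$ and $(0,e^{n\theta})$. Inverting the Gram matrix of these two functions gives

$$V_n(\Delta,x)=\frac{x_2^2}{\tau_n}+\frac{(x_1-x_2\sigma_n/\tau_n)^2}{2|\Delta|-\sigma_n^2/\tau_n}.\tag{12}$$

3. **Coercive approximations.** Fix a frame of order $m$, a dimension $d$ and $\eta\in(0,1]$. Put $r=\lceil m/d\rceil$. Divide $1,\dots,m$ into at most $d$ groups of at most $r$ consecutive indices. If $i$ is the $l$-th index of the $k$-th group, put

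$$s_i=\eta^{r-l},\qquad\lambda_i(c)=c_k/s_i\quad(c\in\mathbb R^d).$$

Let $\chi_i$ be the characteristic function of $(a_i,\max Y_i)$. Let $\omega_i$ be the sum of the uniform probability densities on $(a_{i-1},a_i)$ and on $(b_i,b_{i-1})$. Define

$$K(t,c)=\sum_{i=1}^m\Big(\chi_i(t)\min\{\lambda_i(c),1\}-v_i\,\omega_i(t)|\lambda_i(c)|\Big),\qquad g(t,w)=\max_{|c|\le1}\big(c\cdot w+K(t,c)\big),$$

and let $C=\sum_i(1+v_i\|\omega_i\|_\infty)$.

**Proposition 2** *The integrand $g$ satisfies (5) whenever $\kappa\ge C\eta^{1-r}$. Its error is at most $\eta$, and is zero if $r=1$.*

PROOF. We have $-C\eta^{1-r}|c|\le K(t,c)\le1$, which gives (5). As $K(t,\cdot)$ is concave and $V_g(\Delta,\cdot)$ is finite and convex,

$$V_g(\Delta,0)=\max_{|c|\le1}\int_\Delta K(t,c)\,dt.$$

Let $\Delta$ have its end points in the frame. The integral of the $i$-th term of $K$ is non-positive unless $\Delta$ begins at $a_i$ and ends no later than $b_i$. If this happens for no $i\in\{1,\dots,m\}$, then $c=0$ is optimal, and $V_g(\Delta,0)=0=v(\Delta)$ by (9).

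If it happens for $i=j$, then $V_g(\Delta,0)\le v_j=v(\Delta)$. Let $c$ equal $s_j$ in the coordinate of the group of $j$ and zero in the others. The $j$-th term contributes $v_j$. Terms with $i<j$ vanish on $\Delta$, and terms from other groups vanish at $c$. A term with $i>j$ from the same group has $0\le\lambda_i(c)\le\eta$, so it contributes at least $-2\eta v_i$. It remains to note that $\sum v_i\le1/2$, and that there are no such terms if $r=1$. ∎

## 5 Proofs of the theorems.

1. **Proof of Parts (a) and (c) of Theorem 1.** Part (a) follows from (11), (12) and Proposition 1.

For (c), let $\mu$ be the Lebesgue measure and $\varphi(t,u,w)=\sum_{i=1}^m\varphi_i(t,w_i)$. Here $\varphi_i(t,s)=0$ if $\theta(t)>\theta_i$, and $\varphi_i(t,s)=(s-1)^2$ if $t\in Y_i$. For all other $t$, put $\varphi_i(t,0)=0$ and $\varphi_i(t,s)=\infty$ for $s\ne0$. Let $P(t)=\{0\}\times\prod_iP_i(t)$, where $P_i(t)=\{0\}$ on the closure of $\{\theta>\theta_i\}$ and $P_i(t)=\mathbb R$ elsewhere.

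Then $U(\Delta,(x,y))=\sum_iU_i(\Delta,y_i)$. If $\Delta$ meets $\{\theta>\theta_i\}$, then $U_i=0$. Otherwise

$$U_i(\Delta,s)=(s-|\Delta\cap Y_i|)^2/|\Delta\cap Y_i|,$$

read as the indicator function of $\{0\}$ when the denominator vanishes. So $U(\Delta,\cdot)$ is closed and convex, and $U(\Delta,(x,0))=v(\Delta)$. The values are attained without singular parts. Hence $U((a,b),y'-y)$ satisfies (3) and gives a dynamic representation too.

2. **Proof of Part (b) of Theorem 1: dynamic representations.** We use only one property of $V$: there are $p\in\mathbb R^N$ and $\gamma\in\mathbb R$ such that, for all $\Delta$,

$$p\in\operatorname{ri}\operatorname{dom}V^*(\Delta,\cdot),\qquad V^*(\Delta,p)=\gamma|\Delta|-v(\Delta).\tag{13}$$

For (2) take $p=0$, $\gamma=0$. For (4) take $p=(2,0)$, $\gamma=2$. It suffices to prove $m\le2d+1$ for every finite $m$ not exceeding the number of steps.

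Given a dynamic representation, choose a frame of order $m$ in $T$ and a point $z\in T\cap(a_{m+1},b_m)$. Define convex functions on $\mathbb R^d$ by

$$A_i(y)=\inf_x\big[U(a_i,z;(x,0),y)+p\cdot x\big]+\gamma(z-a_i),$$

$$B_j(y)=\inf_x\big[U(z,b_j;y,(x,0))-p\cdot x\big]+\gamma(b_j-z).$$

By (3) and (13), $\inf(A_i+B_j)=v(a_i,b_j)$. Now apply (3) at the intermediate time $a_l$ or $b_l$, keeping only intermediate states of the form $(x,0)$. Together with (13) and (9) this yields

$$A_i\le v_i+A_l\quad(i<l),\qquad B_j\le B_l\quad(j\le l).\tag{14}$$

For $1\le l\le m+1$ we have $\inf(A_l+B_{l-1})=0$. Choose $y_l^n$ with $A_l(y_l^n)+B_{l-1}(y_l^n)\le1/n$. Both terms are then finite. Put

$$\beta_l^n=A_l(y_l^n),\qquad F_i=A_i-v_i,\qquad H_i=B_i\qquad(1\le i\le m).$$

Then $F_i+H_i\ge0$ and $F_i(y_i^n)=\beta_i^n-v_i$. For $l>i$, (14) gives

$$F_i(y_l^n)\le\beta_l^n,\qquad H_i(y_l^n)\le B_{l-1}(y_l^n)\le-\beta_l^n+1/n .$$

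After the renumbering $i\mapsto m+1-i$ these are the hypotheses of Lemma 1. Hence $m\le2d+1$.

3. **Proof of Part (b) of Theorem 1: integral representations.** Taking closures need not preserve (3), so here we work with multipliers instead of states. Let $\mathcal D$ be the dense family of the representation. Choose a frame with $\Delta_j=(a_j,b_j)\in\mathcal D$ for $0\le j\le m$.

The function $U^{**}(\Delta_0,\cdot)$ has a finite value. So the set $\mathcal N$ of measures with finite $J_{\Delta_0}$ is nonempty, and $J_{\Delta_0}$ is never $-\infty$. For Borel sets $E\subset\Delta_0$ and $c\in\mathbb R^{d-N}$ put

$$G(E,c)=\sup_{\nu\in\mathcal N}\big[(p,c)\cdot\nu(E)-J_E(\nu)-\gamma|E|\big].$$

This is convex in $c$. It is finitely additive in $E$, because elements of $\mathcal N$ can be pasted along Borel sets. The expression in brackets is a finite signed measure for each $\nu$. Subtracting one of these from $G(\cdot,c)$ leaves a non-negative, finitely additive, countably subadditive set function. Therefore $G(\cdot,c)$ is the sum of a finite signed measure and a measure with values in $[0,\infty]$.

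Let $\Delta\in\mathcal D$, $\Delta\subset\Delta_0$. Any $\nu$ with $J_\Delta(\nu)<\infty$ can be changed outside $\Delta$ into an element of $\mathcal N$. So $G(\Delta,c)=U^*(\Delta,(p,c))-\gamma|\Delta|$.

The convex function $q\mapsto\inf_cU^*(\Delta,(q,c))$ has conjugate $U^{**}(\Delta,(\cdot,0))=V(\Delta,\cdot)$. Its closure is thus $V^*(\Delta,\cdot)$, and the two agree on the relative interior of the domain of the latter. By (13),

$$\inf_cG(\Delta,c)=-v(\Delta).\tag{15}$$

Exhausting an open interval $E\subset\Delta_0$ by members of $\mathcal D$ and using (10), we obtain

$$G(E,c)\ge-v(E)\quad\text{for all }c.\tag{16}$$

Suppose that $G(\Delta_j,c)<\infty$. Then $G(\cdot,c)$ is a finite signed measure on $\Delta_j$. Shrinking $E$ in (16) to a point shows that the points of $\Delta_j$ carry non-negative mass. For such $c$, therefore, (16) holds for half-open subintervals of $\Delta_j$ as well.

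Now put

$$F_i=G(\Delta_i,\cdot),\qquad H_i=G([b_i,b_{i-1}),\cdot)\qquad(1\le i\le m).$$

By (16) and (9), $F_i+H_i=G((a_i,b_{i-1}),\cdot)\ge0$. Use (15) to choose $c_j^n$ with $G(\Delta_j,c_j^n)\le-v_j+1/n$ for $0\le j\le m$. For $i>j$ we have two partitions

$$\Delta_j=(a_j,a_i]\cup\Delta_i\cup[b_i,b_j)=(a_j,b_i)\cup[b_i,b_{i-1})\cup[b_{i-1},b_j),$$

where the very last set may be empty. In each partition, (16) and (9) bound $G(\cdot,c_j^n)$ from below by $-v_j$ on the first set and by $0$ on the third. Hence

$$F_i(c_j^n)\le1/n,\qquad H_i(c_j^n)\le1/n.$$

Lemma 1 applies with $y_j^n=c_j^n$ and $\beta_j^n=0$. It gives $m\le2(d-N)+1$, which completes the proof of Theorem 1. ∎

**Remark 1** The discontinuity of $v$ in the end points is not the cause of the effect. The proof of (b) used only (10), (13), and the validity of (9) on a nonempty open set of systems of points with $v_1,\dots,v_m>0$. It did not use $v_0=0$.

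Let $\vartheta(t)=|t-1/2|$, let $\chi$ be the characteristic function of $[0,1/2]$, and define scalar integrands by

$$-f_n^*(t,c)=\chi(t)\min\{1,ce^{2n\vartheta(t)}\}-|c|e^{n\vartheta(t)}.$$

Then $f_n\ge0$ and $f_n(t,0)\le1$. With $\Theta=\sup_\Delta\vartheta$, the functions $V_n^{**}(\Delta,x)=\sup_c\big(cx-\int_\Delta f_n^*(t,c)\,dt\big)$ converge locally uniformly to

$$\tilde v(\Delta)=|\{t\in\Delta\cap[0,1/2]:\ 2\vartheta(t)\ge\Theta\}|.$$

For the lower estimate take $c=e^{-n\lambda}$ with $\lambda>\Theta$, and then let $\lambda\downarrow\Theta$. For the upper estimate let $x$ be bounded and $n$ large. The expression under the supremum is negative unless $|c|\le2/\int_\Delta e^{n\vartheta}dt$, and this bound is eventually below $e^{-n\lambda}$ for each $\lambda<\Theta$.

The function $\tilde v$ is continuous and piecewise affine in the end points. It satisfies (9), with $v_i=\vartheta(a_i)/2$, whenever $2\vartheta(a_{j+1})<\vartheta(b_j)<\vartheta(a_j)$ for $0\le j\le m$. Such systems exist for every $m$. So this limit, too, has no representation of finite dimension.

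4. **Proof of Corollary 1.** In case (a), $\psi(u)\ge q\cdot u+r|u|-R$ for some $q$, $R$ and $r>0$. The $V_n(\Delta,\cdot)$ then satisfy a uniform bound of the same form. Choose a subsequence that $\Gamma$-converges on all intervals with rational end points. The identity

$$V_n((a,c),x)=\inf_{x'}\big[V_n((a,b),x')+V_n((b,c),x-x')\big]$$

passes to the limit. One inequality follows by adding recovery sequences. For the other, the lower bound keeps almost optimal $x'$ bounded along any recovery sequence with finite limit value. Thus $U(a,b;x,x')=V((a,b),x'-x)$ satisfies (3).

In case (b), $\operatorname{dom}\psi^*$ lies in a hyperplane $\{p:p\cdot\zeta=\alpha\}$ with $|\zeta|=1$. Hence $\psi(u+s\zeta)=\psi(u)+\alpha s$. Take a valley with infinitely many steps and put

$$f_n(t,u)=\psi(u)+\big(e^{-n\theta(t)}\zeta\cdot u-1\big)^2 .$$

Any constant $u_0\in\operatorname{dom}\psi$ serves in ($\mathbf A_1$). Jensen's inequality and (11) give

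$$V_n(\Delta,x)\ge|\Delta|\psi(x/|\Delta|)+(\zeta\cdot x-\sigma_n)^2/\tau_n .$$

Equality is attained at $u=x/|\Delta|+(s(t)-\zeta\cdot x/|\Delta|)\zeta$, where $s$ solves the scalar problem with right-hand side $\zeta\cdot x$. So the $\Gamma$-limit is $|\Delta|\psi(x/|\Delta|)+v(\Delta)$. It satisfies (13) with any $p\in\operatorname{ri}\operatorname{dom}\psi^*$ and $\gamma=\psi^*(p)$, and the proof of Theorem 1(b) applies. ∎

5. **Proof of Theorem 2.** Proposition 2 gives the assertion for $d\ge m$. With $\eta=(C/\kappa)^{1/(r-1)}$ it gives the upper bound for $d<m$.

For the lower bound, let $g$ satisfy (5) and have error at most $\varepsilon$, where $\varepsilon>0$. We must show that

$$\varepsilon^{m-d}\ge\Big(\frac\delta{16d}\Big)^m(2\kappa)^{-d}.\tag{17}$$

This is clear if $\varepsilon>\delta/14$, so assume $\varepsilon\le\delta/14$.

Put $A_i(y)=V_g((a_i,1/2),y)$ and $B_j(y)=V_g((1/2,b_j),-y)$. These functions are finite and convex, and (5) gives

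$$A_i(y)\le|y|+1,\qquad A_i(y)+B_j(y)\ge2|y|/\kappa-1.$$

By Bellman's principle and (9),

$$|\min(A_i+B_j)-v(a_i,b_j)|\le\varepsilon,\qquad A_i\le A_l+v_i+\varepsilon\ \ (i<l),\qquad B_j\le B_l+\varepsilon\ \ (j\le l).$$

For $1\le l\le m+1$, let $y_l$ minimize $A_l+B_{l-1}$ and put $\beta_l=A_l(y_l)$. The minimum is at most $\varepsilon\le1$, so $|y_l|\le\kappa$.

For $0\le i\le m$, separation gives an affine $\ell_i$ with $-B_i-\varepsilon\le\ell_i\le A_i-v_i$. Its gradient has norm at most $1$, and

$$\beta_l-3\varepsilon\le\ell_i(y_l)\le\beta_l+\varepsilon\quad(l>i),\qquad\ell_i(y_i)\le\beta_i-v_i\quad(i\ge1).$$

For $1\le i\le m$, let $q_i$ be the gradient of $\ell_{i-1}-\ell_i$ and let $\xi_i=y_i-y_{m+1}$. Then $|q_i|\le2$, $|\xi_i|\le2\kappa$, and

$$|q_i\cdot\xi_l|\le8\varepsilon\quad(i<l\le m),\qquad q_i\cdot\xi_i\ge v_i-7\varepsilon\ge\delta/2.$$

Let $S_i$ consist of the $\xi_l$ with $i<l\le m$ and of the $d$ coordinate unit vectors multiplied by $\varepsilon$. Let $D_i$ be the largest absolute value of a determinant formed by $d$ vectors of $S_i$. Then $D_m=\varepsilon^d$, and $D_0\le(2\kappa)^d$ by Hadamard's inequality.

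Expand $\xi_i$ in a basis from $S_i$ that realizes $D_i$. Since $|q_i\cdot\xi|\le8\varepsilon$ for all $\xi\in S_i$, some coefficient has absolute value at least $\delta/(16d\varepsilon)$. Replacing the corresponding basis vector by $\xi_i$ shows that

$$D_{i-1}\ge\frac{\delta}{16d\varepsilon}\,D_i .$$

The product of these $m$ inequalities gives (17). ∎

6. **Proof of Theorem 3.** We first show that the limit has the form

$$W(\Delta,x)=\sup_k\Big(p_k\cdot x-\int_\Delta g_k\,d\mu\Big).\tag{18}$$

Here $\mu$ dominates the Lebesgue measure, each $g_k$ is $\mu$-summable on a closed interval $I_k$ and equals $\infty$ outside it, and $I_k=[0,1]$ for some $k$.

We may replace $f_n(t,u)$ by $f_n(t,u_0(t)+u)-\rho(t)$, since undoing this change only adds $(p_k\cdot u_0-\rho)\,dt/d\mu$ to $g_k$. So assume $f_n(t,0)\le0$. Then $f_n^*\ge0$, and $V_n(\Delta,\cdot)$ decreases as $\Delta$ grows.

Pass to a subsequence along which $V_n(\Delta,\cdot)$ $\Gamma$-converges to some $V(\Delta,\cdot)$ for every $\Delta$ with rational end points. The limits are proper, by ($\mathbf A_2$) and $V_n(\Delta,0)\le0$. Taking countable dense subsets of the graphs of their conjugates, we get pairs $(\Delta_k,p_k)$ with $V^*(\Delta_k,p_k)<\infty$ such that, for each of these intervals,

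$$V(\Delta,x)=\sup\{p_k\cdot x-V^*(\Delta,p_k):\ \Delta_k=\Delta\}.$$

Choose $p_{kn}\to p_k$ with $\int_{\Delta_k}f_n^*(t,p_{kn})\,dt\to V^*(\Delta_k,p_k)$. Let $I_k$ be the closure of $\Delta_k$. Along a further subsequence, for every $k$ the measures $f_n^*(t,p_{kn})\,dt$ on $I_k$ converge weakly* to a measure $\pi_k\ge0$ of mass $V^*(\Delta_k,p_k)$.

Let $\mu$ be a probability measure dominating the Lebesgue measure and all $\pi_k$. Put $g_k=d\pi_k/d\mu$ on $I_k$ and $g_k=\infty$ elsewhere, and define $W$ by (18). Then $W(\Delta,\cdot)$ decreases as $\Delta$ grows, and $W\ge V$ on intervals with rational end points.

Let the boundary of $\Delta$ in $[0,1]$ be $\mu$-null, and let $x_n\to x$. Only indices with $\Delta\subset I_k$ contribute to (18). For these,

$$V_n(\Delta,x_n)\ge p_{kn}\cdot x_n-\int_\Delta f_n^*(t,p_{kn})\,dt\ \to\ p_k\cdot x-\pi_k(\Delta).$$

So $\Gamma\text{-}\liminf V_n(\Delta,\cdot)\ge W(\Delta,\cdot)$. In particular $V=W$ on $[0,1]$.

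For any other $\Delta$, let $\Delta^s$ be obtained by moving its boundary points inwards by a small $s>0$. If $s<s'$, there is a $\Delta'$ with rational end points and $\Delta^{s'}\subset\Delta'\subset\Delta^s$. Hence

$$\Gamma\text{-}\limsup V_n(\Delta^s,\cdot)\le V(\Delta',\cdot)\le W(\Delta',\cdot)\le W(\Delta^{s'},\cdot).\tag{19}$$

For each open ball $B$ with rational centre and radius, the function $s\mapsto\inf_BW(\Delta^s,\cdot)$ is monotone. So for all but countably many $s$, all these functions are continuous at $s$ and the boundary of $\Delta^s$ is $\mu$-null. Fix such an $s$. In (19) take the infimum over $B$, let $s'\downarrow s$, and shrink $B$ to a point. Since the upper $\Gamma$-limit is lower semi-continuous, it does not exceed $W(\Delta^s,\cdot)$. Thus the $\Gamma$-limit is $W$ on a $\mu$-dense family.

It remains to identify $W$ with the value of (6). Integrating the terms with $\Delta\subset I_k$ shows that this value is at least $W(\Delta,x)$. Conversely, let $W(\Delta,x)$ be finite, and put $u=x/\mu(\Delta)$ and $\lambda=W(\Delta,x)/\mu(\Delta)$. Define $w_k$ as follows.

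- If $\Delta\subset I_k$, let $w_k$ be $g_k$ minus its $\mu$-mean over $\Delta$.
- Otherwise $\mu(\Delta\setminus I_k)>0$. Put $w_k=\lambda+g_k-p_k\cdot u$ on $\Delta\cap I_k$. On $\Delta\setminus I_k$ give $w_k$ the constant value that makes its mean zero.

Every term under the supremum in (6) is then at most $\lambda$. So the cost is at most $W(\Delta,x)$, and the minimum is attained. ∎

## 6 Proof of Lemma 1.

The points $(y_j^n,\beta_j^n)$ may be unbounded in $n$, and the functions need not be closed. We therefore follow two dimensions at once.

1. For $1\le i\le m+1$, let $M_i$ be the affine hull of $\{y_j^n:\ j<i,\ n\ge1\}$. Let $L_i$ be the vector space of affine functions $\Lambda$ on $\mathbb R^d\times\mathbb R$ such that

$$\lim_{n\to\infty}\Lambda(y_j^n,\beta_j^n)=0\quad\text{for every }j<i .$$

The $M_i$ increase, and their dimensions lie between $0$ and $d$. The $L_i$ decrease. They do not contain the constant $1$, so their dimensions lie between $0$ and $d+1$.

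2. Let $i\le m$ and suppose that $M_{i+1}=M_i$. We claim that $L_{i+1}\ne L_i$.

By (7) and convexity, $F_i$ and $H_i$ are less than $\infty$ on the convex hull of $\{y_j^n:j<i,\ n\ge1\}$. As $F_i+H_i\ge0$, both are finite there. This hull has nonempty interior in $M_i$. By separation there is an affine function $\ell$ with

$$-H_i\le\ell\le F_i\quad\text{on }M_i .$$

Extend $\ell$ affinely to $\mathbb R^d$ and put $\Lambda(y,\beta)=\ell(y)-\beta$. By (7), $|\Lambda(y_j^n,\beta_j^n)|\le1/n$ for $j<i$, so $\Lambda\in L_i$.

On the other hand, every $y_i^n$ belongs to $M_{i+1}=M_i$. By (8),

$$\Lambda(y_i^n,\beta_i^n)\le F_i(y_i^n)-\beta_i^n\le-v_i+1/n .$$

Hence $\Lambda\notin L_{i+1}$, which proves the claim.

3. In each of the $m$ passages from $i$ to $i+1$, either $\dim M_i$ rises or $\dim L_i$ falls. The first can happen at most $d$ times and the second at most $d+1$ times. Therefore $m\le2d+1$. ∎
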